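# Per-User Histograms With and Without Trust: A Sharp Threshold in δ

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A service that personalizes content needs a summary of each user, typically a histogram of that user's activity. The *per-user histogram* query asks for an estimate of every such histogram, with the owner's identity attached. The paper *Per-User Histograms In the Shuffle Model* (henceforth PUH) posed this query under histogram differential privacy (hDP), which hides any change to a fraction $c$ of one user's counts. It proposed a trusted shuffler that permutes reports within groups of similar users.

For aggregate queries, shuffling $n$ reports divides the privacy parameter by about $\sqrt n$ (Feldman et al., 2021). A per-user query is different, because each answer must carry information about its own user. A trusted party may still help, by learning the population and spending the budget only on distinctions that occur in it. So the general question is: *"At a given accuracy, how much privacy can a trusted party of any kind add to the per-user histogram query?"*

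We study this question for worst-case $(\epsilon,\delta,c)$-hDP. Accuracy is the expected normalized $\ell_1$ error on users drawn independently from an unknown population. The untrusted (local) protocol may use polynomially more users and unlimited computation. Histograms have $d$ bins and total count $s$.

- **A shuffler with few messages is worth at most one round.** Take any shuffle protocol with a constant number of messages per user, however its shuffler reorders them. A two-round local protocol matches its error up to any small additive term. It has the same $(\epsilon,\delta)$, plus the budget of any locally private hint given to the shuffler (Theorem 1).
- **If $\delta\le\frac c6e^{-2\epsilon/c}$, trust is worth at most a square root.** A one-round local protocol with budget $O(\epsilon+\sqrt{\epsilon\ln(1/\delta_0)})$, where $\delta_0$ is its own $\delta$, matches any given trusted mechanism on every population. The match is up to a constant factor and an additive $O(c)$ (Theorem 2). For $c\ll\epsilon\le1$ and large histograms, a budget $\Omega(\sqrt\epsilon)$ is needed even with full interaction, unless the number of users reaches order $\min\{\epsilon/\delta_0,e^{\Omega(\epsilon/c)}\}$ (Theorem 3).
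- **If $\delta\ge e^{-(1-\eta)2\epsilon/c}$ for a fixed $\eta>0$, the gain from trust is unbounded.** For $c\ll\epsilon\le1$ and $d\gg s$, there are populations on which a trusted party with polynomially many users has almost no error. Every fully interactive local protocol needs budget $\Omega(cs)$ on them, or order $\min\{1/\delta_0,e^{\Omega(cs)}\}$ users (Theorem 4).

For fixed $\epsilon\le 1$ and $c\to0$, the value of trust therefore changes abruptly at $\ln(1/\delta)=(1\pm o(1))\,2\epsilon/c$. To our knowledge, neither this threshold nor a lower bound for this query that separates interactive local protocols from trusted ones was known.

## 2 Preliminary

**Notations.** Let $\mathcal X=\{x\in\mathbb N^d:\sum_jx[j]=s\}$, so $|\mathcal X|\le(s+1)^d$. The distance between histograms is $\Delta(x,y)=\|x-y\|_1/s\in[0,2]$. For sequences, $\Delta(\mathbf x,\mathbf y)=\sum_i\Delta(x_i,y_i)$. Throughout, $\epsilon>0$, $c\in(0,1]$, and $cs$ is a positive even integer.

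**Definition 1** ($c$-Neighboring Histograms). *Histograms $x,x'\in\mathcal X$ are neighbors if $\Delta(x,x')\le c$.*

By moving up to $cs/2$ counts at a time, one gets from $x$ to $y$ in $\lceil\Delta(x,y)/c\rceil$ steps between neighbors.

**Definition 2** ($(\epsilon,\delta,c)$-hDP). *A mechanism $\mathcal A$ on $\mathcal X^n$ is $(\epsilon,\delta,c)$-hDP if $\Pr[\mathcal A(\mathbf x)\in E]\le e^\epsilon\Pr[\mathcal A(\mathbf x')\in E]+\delta$ for every event $E$, whenever $\mathbf x'$ arises from $\mathbf x$ by replacing one histogram with a neighbor. For $n=1$ we say hLDP.*

These are the definitions of PUH, with the inequality required for all events and with $\delta$ also allowed in the local case.

**Definition 3** (Trust Models).

1. *A **curator** is any hDP mechanism $\mathcal M:\mathcal X^n\to\mathcal X^n$.*
2. *In a **local protocol**, users with private coins exchange messages with the server for finitely many rounds. A user may speak many times. The whole transcript, including the server's coins and estimates, must be hDP.*
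3. *In an **$m$-message shuffle protocol**, user $i$ gives the shuffler a multiset $R_i(x_i)$ of $m$ messages. The user may add an independently randomized $(\epsilon_1,0,c)$-hLDP hint $W_i(x_i)$; without hints, $\epsilon_1=0$. The shuffler sees who sent what. It passes all $nm$ messages to the server in any order, with any side information. The server's view must be hDP.*

The third model allows data-dependent groups. Its hint plays the role of the first of the two copies in PUH.

A *population* is a distribution $P$ on $\mathcal X$. If a mechanism $\mathcal A$ with $n$ users outputs $\hat{\mathbf x}\in\mathcal X^n$, its error is
$$\operatorname{err}(\mathcal A,P)=\tfrac1n\,\mathbb E\,\Delta(\mathbf x,\hat{\mathbf x}),\qquad \mathbf x\sim P^n .$$

## 3 Proposed Scheme

**Problem Setting.** We are given an $(\epsilon,\delta,c)$-hDP curator $\mathcal M$ on $n$ users as a benchmark. It could be the output of any private shuffle protocol, with any number of messages or rounds. We want a local protocol on $N$ users that does not know $P$ and is nearly as accurate as $\mathcal M$ for every $P$.

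Put $\beta=5\epsilon/c$. Define the scaled unary encoding $\Psi(x)\in\mathbb R^{d\times s}$ by $\Psi(x)[j,t]=4\sqrt{\beta/s}\cdot\mathbf 1\{x[j]\ge t\}$. Then
$$\|\Psi(x)-\Psi(y)\|_2^2=16\beta\,\Delta(x,y).\tag{1}$$

**Algorithm 1**

```
   Input:  ε - privacy parameter of the benchmark; ν - nonzero weights on X^N;
           x_i - histogram of user i
   Output: an estimate of every user's histogram
   Users
1: For i in [N]
2:     Y_i = Ψ(x_i) + Z_i          ▷ Z_i has independent N(0,1) entries
3:     Send Y_i to the server
4: End For
   Server
5: Output y in X^N with probability proportional to
           ν(y) · exp( −(1/4) Σ_i ‖Y_i − Ψ(y_i)‖² )
```

### 3.1 Protocol Description

**Key Idea.** While group privacy holds, a curator can tell apart only about $e^{\epsilon r/c}$ histograms within distance $r$ of a given one. By Eq. 1, a Gaussian report confuses two histograms at distance $r$ with probability $e^{-\Omega(\epsilon r/c)}$. The exponents have the same form, so one fixed report can separate whichever histograms the curator chose to separate. The users need not know which ones those are.

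Two histograms can be $2/c$ steps apart, and group privacy reaches that far only if $\delta\lesssim e^{-2\epsilon/c}$. This is the source of the threshold.

**Protocol Details.** Call $\nu:\mathcal X^N\to[0,\infty)$ *admissible* if
$$\sum_{\mathbf y}\nu(\mathbf y)e^{-\beta\Delta(\mathbf x,\mathbf y)}\le1\quad\text{for all }\mathbf x\in\mathcal X^N.\tag{2}$$
For such weights, Lemma 6 shows that on every dataset
$$\mathbb E\,\Delta(\mathbf x,\hat{\mathbf x})\le\min_{\mathbf y}\Big\{6\Delta(\mathbf x,\mathbf y)+\frac1\beta\ln\frac1{\nu(\mathbf y)}\Big\}.\tag{3}$$
Appendix C builds admissible weights from the benchmark $\mathcal M$.

**Illustrative Example.** Every probability distribution is admissible. Let $\nu$ choose $k$ centers uniformly from $\mathcal X$ and assign each user to a uniformly random center. Suppose the users are within average distance $r$ of some $k$ centers. Then Eq. 3 bounds the error per user by
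$$6r+\frac c{5\epsilon}\Big(\ln k+\frac{kd\ln(s+1)}N\Big).$$
The clusters need not be separated, and the dependence on $d$ disappears as $N$ grows.

**Design Choices.** Two features distinguish Algorithm 1 from the scheme of PUH.

*Unary encoding.* Gaussian noise on the counts themselves would have to hide a change concentrated in two bins. It would then drown a much larger change spread over many bins. Eq. 1 treats the two kinds of change alike.

*No shuffler.* Given enough users, a shuffler with few messages can be replaced by a second round. This holds for every $\delta$.

**Theorem 1** (Shuffler Elimination). *Let $\mathcal S$ be an $m$-message shuffle protocol on $n$ users with hint budget $\epsilon_1$, whose view is $(\epsilon,\delta,c)$-hDP. Let $\tau\in(0,1)$ and*
$$N\ge C\,(2nm)^{2m}\,n^4d\ln(s+1)/\tau^4,$$
*where $C$ is an absolute constant. There is a two-round $(\epsilon+\epsilon_1,\delta,c)$-hDP local protocol $\mathcal L$ on $N$ users, in which each user speaks once, such that for every $P$*
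$$\operatorname{err}(\mathcal L,P)\le\operatorname{err}(\mathcal S,P)+\tau .$$
*The same holds for any per-user query with a loss in $[0,2]$ in place of $\Delta$, such as top-$k$.*

### 3.2 Privacy and Utility Analysis

We now compare Algorithm 1 with an arbitrary curator.

**Theorem 2** (Below the Threshold). *Let $\mathcal M$ be an $(\epsilon,\delta,c)$-hDP curator on $n$ users with $\delta\le\frac c6e^{-2\epsilon/c}$, and let $N\ge nd\ln(s+1)/\epsilon$. There are weights $\nu$ for which Algorithm 1 has the following properties.*

1. *For every $\delta_0\in(0,1)$, each report is $(\epsilon_0,\delta_0,c)$-hLDP with $\epsilon_0=40\epsilon+13\sqrt{\epsilon\ln(1/\delta_0)}$.*
2. *For every population $P$, the error is at most $100\,(\operatorname{err}(\mathcal M,P)+c)$.*
3. *The estimates alone, without the reports, are $(40\epsilon,0,c)$-hDP.*

Part 3 is an amplification statement. If a trusted intermediary runs Step 5, a small local budget of order $\sqrt{\epsilon\ln(1/\delta_0)}$ becomes a pure budget of order $\epsilon$. Parts 1 and 2 say that, below the threshold, no trusted party gains more than this, up to constants. In particular, the gain does not keep growing with the number of users.

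The next result shows that interaction cannot remove the square root.

**Theorem 3** (The Square Root Is Necessary). *There is an absolute constant $\gamma>0$ with the following property. Let $\epsilon\le1$, $c\le\gamma\epsilon$, $s\ge c^{-2}$ and $d\ge s/\gamma$. Then there is a family $\mathcal P$ of populations such that:*

1. *For every $n\ge s^2/(\gamma\epsilon)$, some $(\epsilon,0,c)$-hDP curator has error at most $e^{-\gamma\epsilon/c}$ on all of $\mathcal P$.*
2. *Every $(\epsilon_0,\delta_0,c)$-hDP local protocol with $\epsilon_0\le\gamma\sqrt\epsilon$ and $N\le\gamma\min\{\epsilon/\delta_0,e^{\gamma\epsilon/c}\}$ users has error at least $1/2$ on some $P\in\mathcal P$.*

In this range, the local budget in Theorem 2 is thus optimal up to a factor $O(\sqrt{\ln(1/\delta_0)})$. Finally, the constant $2$ in the condition on $\delta$ cannot be lowered.

**Theorem 4** (Above the Threshold). *For every $\eta\in(0,1)$ there is $\gamma>0$ with the following property. Let $\epsilon\le1$, $c\le\gamma\epsilon$, $d\ge s/\gamma$ and $\delta=e^{-(1-\eta)2\epsilon/c}$. Then there is a family $\mathcal P$ of populations such that:*

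1. *For every $n\ge s^2/(\gamma\epsilon)$, some $(\epsilon,\delta,c)$-hDP curator has error at most $e^{-\gamma\epsilon/c}$ on all of $\mathcal P$.*
2. *Every $(\epsilon_0,\delta_0,c)$-hDP local protocol with $\epsilon_0\le\gamma cs$ and $N\le\gamma\min\{1/\delta_0,e^{\gamma cs}\}$ users has error at least $1/2$ on some $P\in\mathcal P$.*

For $d=O(s)$, the Laplace mechanism has error below $1/2$ on every histogram with budget $O(cs)$. So the gap in Theorem 4 has the largest possible order. On these populations, interaction saves only a constant factor of the budget. By Theorem 1, shufflers with few messages do no better.

**Corollary 5.** *In Theorem 4, fix $\eta$ and take $\epsilon=1$, $s$ a large even square, $c=s^{-1/2}$ and $d=\lceil s/\gamma\rceil$. The curator has error $e^{-\Omega(\sqrt s)}$ with $O(s^2)$ users. Suppose an $m$-message shuffle protocol on $n$ users has an $(\epsilon',\delta,c)$-hDP view with $\epsilon'+\epsilon_1\le\gamma\sqrt s$, and error at most $1/4$ on all of $\mathcal P$. Then $m\ln(2nm)=\Omega(\sqrt s)$.*

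## 4 Discussion and Future Work

**What a shuffler can still save.** Theorem 1 spends one extra round and more users. A shuffler may save either. Finding the exact number of users that it saves remains open.

**Data-dependent guarantees.** Our privacy statements are worst-case. The amplification bound of PUH depends on the dataset, and our results do not limit guarantees of that kind. Our comparisons of accuracy also use the assumption that users are drawn independently.

**Computation and constants.** Our servers and curators are not claimed to be efficient, and the constants are not optimized. We have not closed the factor $\sqrt{\ln(1/\delta_0)}$ between Theorems 2 and 3.

**Other losses.** Theorem 1 covers every bounded loss. Theorem 2 uses the fact that privacy and error are measured in the same distance. It would be interesting to know whether top-$k$ has a similar threshold.

## References

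[PUH] *Per-User Histograms In the Shuffle Model.* Manuscript.

M. Aumüller, C. J. Lebeda, and R. Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. *CCS*, 2021.

V. Balcer, A. Cheu, M. Joseph, and J. Mao. Connecting robust shuffle privacy and pan-privacy. *SODA*, 2021.

A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 1991.

A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. On the round complexity of the shuffle model. *TCC*, 2020.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. *FOCS*, 2010.

M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.

L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi. On distributed differential privacy and counting distinct elements. *ITCS*, 2021.

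A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.

A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

J. Imola, A. Roy Chowdhury, and K. Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. arXiv:2405.02665, 2024.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. *WWW*, 2009.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

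R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 2007.

R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## A Related Work

PUH introduced the query and the group shuffler, and analyzed one protocol. Imola et al. (2024) study amplification by shuffling under a related metric notion of privacy.

Earlier comparisons of trust models concern aggregate tasks, with privacy for replacing a whole record. Kasiviswanathan et al. (2011) separate the central and local models using parities. Cheu et al. (2019) remove a one-message shuffler at a cost of $\ln n$ in the budget. Beimel et al. (2020) and Chen et al. (2021) give reductions for protocols with few messages, which are the closest precedents for Theorem 1. Padding with simulated users appears in Balcer et al. (2021).

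With whole-record privacy, a local message reveals little, and a small $\delta$ adds no power to one-round protocols (Bun et al., 2018). Under hLDP, one message can reveal an entire histogram of large entropy, as the randomizer in Appendix E does. Our lower bounds therefore replace the usual likelihood-ratio bound by hypercontractivity. Motwani et al. (2007) used the same tool for locality-sensitive hashing.

For pure metric privacy, Boedihardjo et al. (2024) characterize the worst-case error on norm-convex spaces by packing numbers, building on Hardt & Talwar (2010). Lemma 7 is a packing argument of this type that allows $\delta>0$ and a different error at each input. Ghosh et al. (2009) first showed that one release of a count can be remapped optimally for every prior. Brenner & Nissim (2010) ruled out exact optimality of this kind for histograms.

Several other ingredients are borrowed. Aumüller et al. (2021) privatize counts in unary. Eq. 3 is an oracle inequality in the style of Barron & Cover (1991) and Zhang (2006). Step 5 is an exponential mechanism (McSherry & Talwar, 2007), and Wang et al. (2015) study the privacy of posterior sampling. Spending $\delta$ to cut off unlikely outputs goes back to Korolova et al. (2009).

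## B Proof of Theorem 1

*Proof.* Let $L_i(\mathbf z)\in[0,2]$ be the expected loss of user $i$ when $\mathcal S$ runs on $\mathbf z\in\mathcal X^n$. A *test* is a triple $(i,j,\mathbf z_{-j})$ with $i\ne j$. Its *value* on $P$ is $\mathbb E_{z_j\sim P}L_i(\mathbf z)$. There are at most $J=n^2|\mathcal X|^{n-1}$ tests.

User $j$ affects the loss of user $i$ only through what $j$ sends. So for each test there is a known function $\varphi$, with values in $[0,2]$, such that
$$L_i(\mathbf z)=\mathbb E\,\varphi\big(W_j(z_j),R_j(z_j)\big).$$

*Round 1.* Fix any $x^\circ\in\mathcal X$, and assign $h$ users to each $j\in[n]$. Such a user, holding $x$, draws $w=W_j(x)$ and $S=R_j(x)$. The user also generates $V=\sum_{l\ne j}R_l(x^\circ)$, where sums are unions of multisets, and sends $(w,S+V)$.

The multiset $S+V$ is a function of the server's view in $\mathcal S$, run with $x$ in position $j$ and $x^\circ$ elsewhere. By composition, the message is $(\epsilon+\epsilon_1,\delta,c)$-hLDP.

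*Estimating a test.* Fix $w$. Define $G$ on multisets of size at most $m$ by downward recursion. Set $G(A)=\varphi(w,A)$ if $|A|=m$, and otherwise
$$G(A)=-\mathbb E_V\sum_{B\subseteq V,\ 1\le|B|\le m-|A|}G(A+B).$$
Subsets are always counted by position. Let $F(w,U)=\sum_{A\subseteq U,\,|A|\le m}G(A)$. Splitting each subset of $S+V$ into its two parts gives
$$\mathbb E_VF(w,S+V)=\sum_{A\subseteq S}\Big(G(A)+\mathbb E_V\sum_{B\subseteq V,\ 1\le|B|\le m-|A|}G(A+B)\Big)=\varphi(w,S),$$
because every term with $A\ne S$ vanishes. So $F$ is an unbiased estimate of the value of the test.

A multiset of size at most $nm$ has at most $(nm)^b$ subsets of size $b$. Downward induction therefore gives $|G(A)|\le2(2nm)^{m-|A|}$, and hence $|F|\le F_{\max}:=4(2nm)^m$.

Put $\xi=\tau/(6n)$ and $h=\lceil2F_{\max}^2\xi^{-2}\ln(12J/\tau)\rceil$. The server estimates every test with second index $j$ by averaging $F$ over the same $h$ messages. By Hoeffding's inequality, all estimates are within $\xi$ of their values, except with probability $\tau/6$.

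The server announces a population $P'$ that minimizes the largest gap between its test values and the estimates. On the good event, every test has values on $P$ and $P'$ that differ by at most $2\xi$.

*Round 2.* Each remaining user picks $i\in[n]$ uniformly. The user runs all of $\mathcal S$ on their own device, with their own histogram in position $i$ and independent draws from $P'$ elsewhere, and sends the $i$-th answer. This is $(\epsilon,\delta,c)$-hLDP for every $P'$. Each user speaks once, so the transcript has the claimed privacy. Users from Round 1 receive an arbitrary answer.

*Error.* If the other positions were drawn from $P$, a Round 2 user would have expected loss $\operatorname{err}(\mathcal S,P)$. Switching one position from $P$ to $P'$ changes this by an average of differences of test values, so by at most $2\xi$ on the good event. The excess error is therefore at most
$$2n\xi+2\cdot\frac\tau6+\frac{2nh}N.$$
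This is at most $\tau$ once $N\ge6nh/\tau$, which the assumed bound on $N$ implies. □

## C Proof of Theorem 2

**Lemma 6.** *For every nonzero $\nu$, Algorithm 1 satisfies parts 1 and 3 of Theorem 2. If $\nu$ is admissible, it also satisfies Eq. 3.*

*Proof.* By Eq. 1, the means of the reports of two neighbors are at a distance $\mu$ with $\mu^2\le80\epsilon$. The privacy loss is distributed as $N(\mu^2/2,\mu^2)$. It exceeds $\mu^2/2+\mu\sqrt{2\ln(1/\delta_0)}$ with probability at most $\delta_0$, which gives part 1.

Let $Z$ collect all the noise, and apply $\Psi$ to sequences entry by entry. Given $Z$, Step 5 samples $\mathbf y$ with probability proportional to
$$w(\mathbf y)=\nu(\mathbf y)\exp\big(\tfrac12\langle Z,\Psi(\mathbf y)\rangle-4\beta\Delta(\mathbf x,\mathbf y)\big).$$
Replacing one $x_i$ by a neighbor changes each weight by a factor of at most $e^{4\beta c}$. Each probability then changes by a factor of at most $e^{8\beta c}=e^{40\epsilon}$. Averaging over $Z$ gives part 3.

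Now fix $\mathbf y^*$ with $\nu(\mathbf y^*)>0$, and write $\Delta^*=\Delta(\mathbf x,\mathbf y^*)$. By Eq. 1 and the triangle inequality,
$$\mathbb E\,e^{\frac12\langle Z,\Psi(\mathbf y)-\Psi(\mathbf y^*)\rangle}=e^{2\beta\Delta(\mathbf y,\mathbf y^*)}\le e^{2\beta\Delta(\mathbf x,\mathbf y)+2\beta\Delta^*}.$$
Hence
$$\Pr[\hat{\mathbf x}=\mathbf y]\le\mathbb E\frac{w(\mathbf y)}{w(\mathbf y^*)}\le\frac{\nu(\mathbf y)}{\nu(\mathbf y^*)}\,e^{-2\beta\Delta(\mathbf x,\mathbf y)+6\beta\Delta^*}.$$
Eq. 2 then gives $\mathbb E\,e^{\beta\Delta(\mathbf x,\hat{\mathbf x})}\le e^{6\beta\Delta^*}/\nu(\mathbf y^*)$. Jensen's inequality yields Eq. 3. □

**Lemma 7.** *Let $K:\mathcal X\to\mathcal X$ be $(\epsilon,\delta,c)$-hLDP with $\delta\le\frac c6e^{-2\epsilon/c}$. Put $\alpha(x)=\max\{4\,\mathbb E\Delta(x,K(x)),\,c\}$. There are admissible weights $\nu_K$ on $\mathcal X$ such that every $x$ has a $y$ with*
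$$\Delta(x,y)\le4\alpha(x)\qquad\text{and}\qquad\frac1\beta\ln\frac1{\nu_K(y)}\le\frac{\alpha(x)}6 .$$

*Proof.* Let $B_x$ be the closed ball of radius $\alpha(x)$ around $x$. By Markov's inequality, $\Pr[K(x)\in B_x]\ge3/4$.

Scan $\mathcal X$ in order of increasing $\alpha$. Keep $x$ if its distance from every point already kept exceeds $4\alpha(x)$. Then every $x$ has a kept $y$ with $\Delta(x,y)\le4\alpha(x)$ and $\alpha(y)\le\alpha(x)$. Distinct kept points satisfy
$$\Delta(y,y')>4\max\{\alpha(y),\alpha(y')\}\ge4c,$$
so their balls are disjoint.

Put $a=\beta/4$. Two distinct kept points are joined by $t=\lceil\Delta(y,y')/c\rceil\le\frac54\Delta(y,y')/c$ steps. Also $t\le3/c$ and $t-1\le2/c$. The additive term in group privacy is thus at most $\delta te^{\epsilon(t-1)}\le1/2$, and
$$\Pr[K(y)\in B_{y'}]\ge e^{-\epsilon t}\big(\tfrac34-\tfrac12\big)\ge\tfrac14e^{-a\Delta(y,y')}.$$

Fix a kept $y$, and let sums run over kept $y'\ne y$. The balls $B_{y'}$ lie outside $B_y$, and their points are at distance at least $\frac34\Delta(y,y')$ from $y$. Comparing with $\Pr[K(y)\notin B_y]\le\frac14$ and with $\mathbb E\Delta(y,K(y))\le\alpha(y)/4$ gives
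$$u(y):=\sum_{y'}e^{-a\Delta(y,y')}\le1,\qquad\sum_{y'}\Delta(y,y')e^{-a\Delta(y,y')}\le\tfrac43\alpha(y).$$
Since $\Delta(y,y')>4\alpha(y)$, the second bound implies $e^{-a\Delta(y,y')}<1/3$ for each $y'$. In particular $a\Delta(y,y')>1$. Using the second bound again, $u(y)\le\frac43a\,\alpha(y)$.

Set $\nu_K(y)=1-u(y)/3$ on kept points, and $0$ elsewhere. On kept points,
$$\ln\frac1{\nu_K(y)}\le\frac{u(y)}2\le\frac{\beta\alpha(y)}6.$$

It remains to check Eq. 2. Given $x$, let $y$ be a nearest kept point. Every other kept $y'$ has $\Delta(x,y')\ge\Delta(y,y')/2$, so
$$e^{-\beta\Delta(x,y')}\le e^{-2a\Delta(y,y')}\le\tfrac13e^{-a\Delta(y,y')}.$$
The sum in Eq. 2 is therefore at most $\nu_K(y)+u(y)/3=1$. □

*Proof of Theorem 2.* Each position $i$ and each choice of the other $n-1$ histograms defines a randomizer $K(x)=\mathcal M(x,\mathbf z_{-i})_i$. It is $(\epsilon,\delta,c)$-hLDP. Let $\mathcal K$ be the family of these $n|\mathcal X|^{n-1}$ randomizers, and set
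$$\nu(\mathbf y)=\frac1{|\mathcal K|}\sum_{K\in\mathcal K}\ \prod_{i=1}^N\nu_K(y_i).$$
Products and averages preserve Eq. 2, so $\nu$ is admissible. It does not depend on $P$.

Given $P$, the quantity $\operatorname{err}(\mathcal M,P)$ is a weighted average over $K\in\mathcal K$ of $\mathbb E_{x\sim P}\Delta(x,K(x))$. Choose a $K$ that is no worse than this average. For it, $\mathbb E_P\,\alpha\le4\operatorname{err}(\mathcal M,P)+c$.

Apply Eq. 3 with the points $y_i$ that Lemma 7 assigns to the $x_i$. The error per user is at most
$$\Big(24+\frac16\Big)\mathbb E_P\,\alpha+\frac{c\ln|\mathcal K|}{5\epsilon N}.$$
Since $\ln|\mathcal K|\le5nd\ln(s+1)$, the last term is at most $c$. This proves part 2, and Lemma 6 gives the rest. □

## D Proof of Theorem 3

The construction and the three lemmas below also serve Theorem 4.

**The populations.** Fix $\theta\in(0,\frac12]$ and an integer $1\le k\le s$. Put $\ell=\lceil4/\theta^2\rceil$, and assume $d\ge2^\ell s$. View $x\in\{0,1\}^{\ell s}$ as $s$ blocks of $\ell$ bits. Identify it with the histogram that has one count in bin $(j,\text{block }j\text{ of }x)$ for each $j\in[s]$. Flipping at most $cs/2$ bits produces a neighbor.

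A *good code* is a $k$-dimensional affine subspace of $\mathbb F_2^{\ell s}$ in which distinct points agree on at most $\theta^2s$ blocks. Let $\mathcal P$ consist of the uniform distributions on good codes.

Consider a uniformly random affine map $v\mapsto b+Av$ from $\mathbb F_2^k$ to $\mathbb F_2^{\ell s}$. For $v\ne0$, the probability that $Av$ has more than $\theta^2s$ zero blocks is at most $2^s2^{-\ell\theta^2s}\le2^{-3s}$. By a union bound, the image is a good code with probability at least $3/4$.

**Lemma 8.** *Let $\epsilon\le1$ and $n\ge18\ell s^2/(\theta\epsilon)$. There is a $(\theta\epsilon,0,c)$-hDP mechanism that always outputs a good code. Given $n$ samples from a good code $\mathcal C$, it outputs $\mathcal C$ except with probability $e^{-\epsilon/c}$.*

*Proof.* Select a good code $\mathcal C'$ with probability proportional to $\exp(\frac{\theta\epsilon}2\,\#\{i:x_i\in\mathcal C'\})$. This is the exponential mechanism with sensitivity 1.

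A code $\mathcal C'\ne\mathcal C$ contains at most half of $\mathcal C$. Comparing its weight with that of $\mathcal C$, it is selected with probability at most
$$\Big(\frac{1+e^{-\theta\epsilon/2}}2\Big)^n\le e^{-n\theta\epsilon/6}\le e^{-3\ell s^2}.$$
There are at most $2^{\ell s(k+1)}\le e^{2\ell s^2}$ codes, and $\epsilon/c\le s$. A union bound finishes the proof. □

**Transcripts.** Fix an $(\epsilon_0,\delta_0,c)$-hDP local protocol on $N$ users. Let $\Pi_0$ be the law of its transcript $\pi$ when all inputs are uniform on the cube.

Because users have private coins, the likelihood of $\pi$ is a product with one factor for each user. So on inputs $\mathbf x$ from the cube, the density of $\pi$ with respect to $\Pi_0$ is $\prod_jf_j(x_j)$. Here each $f_j\ge0$ depends on $\pi$ and has mean 1 on the cube. Define
$$\psi(t)=\max_j\ \mathbb E\big[f_j(x)\,\mathbf 1\{f_j(x)>e^t\}\big],$$
where $\pi\sim\Pi_0$ and $x$ is independent and uniform. This function is nonincreasing and at most 1.

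**Lemma 9.** *Put $p=c/(4\ell)$ and $\delta_1=\delta_0+e^{-cs/12}$. For all $t>0$,*
$$\psi(t)\le\delta_1+e^{(\epsilon_0-pt)/2},\tag{4}$$
$$\tfrac13\big(1-e^{-pt/2}\big)\,\psi(t+2)\le\tfrac14\epsilon_0^2\,\psi(t)+\delta_1.\tag{5}$$

*Proof.* Fix $j$ and write $f=f_j$. Obtain $x'$ from $x$ by flipping each bit independently with probability $p$. By the Chernoff bound, $x'$ is a neighbor of $x$ except with probability $e^{-cs/12}$. Now $f(x)$ is the density of the transcript when user $j$ holds $x$ and the others are uniform. Privacy therefore gives
$$\mathbb E\big(f(x)-e^{\epsilon_0}f(x')\big)_+\le\delta_1.\tag{6}$$

Let $Tg(x)=\mathbb E[g(x')\mid x]$ and $\rho=1-2p$. Bonami's inequality states that $\|Tg\|_2\le\|g\|_{1+\rho^2}$ for every real function $g$ on the uniform cube (O'Donnell, 2014, Chapter 9). Note that $\frac1{1+\rho^2}-\frac12\ge\frac p2$. If $g$ is supported on a set of measure at most $e^{-t}$, Hölder's inequality then gives
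$$\|Tg\|_2\le e^{-pt/2}\|g\|_2.\tag{7}$$
For each $\pi$, the set $E=\{f>e^t\}$ has measure at most $e^{-t}$.

For Eq. 4, start from
$$f(x)\le\big(f(x)-e^{\epsilon_0}f(x')\big)_++\sqrt{e^{\epsilon_0}f(x)f(x')}.$$
Multiply by $\mathbf 1_E(x)$ and take expectations. The first term contributes at most $\delta_1$. For each $\pi$, the second contributes $e^{\epsilon_0/2}\langle T(\sqrt f\,\mathbf 1_E),\sqrt f\rangle$, which is at most $e^{(\epsilon_0-pt)/2}$ by Eq. 7.

For Eq. 5, take $g=(\sqrt f-e^{t/2})_+$. Wherever $f>e^{t+2}$ we have $g^2\ge f/3$. So Eq. 7 gives
$$\tfrac12\mathbb E\big(g(x)-g(x')\big)^2=\mathbb E_\pi\big[\|g\|_2^2-\langle g,Tg\rangle\big]\ge\tfrac13\big(1-e^{-pt/2}\big)\,\mathbb E\big[f\,\mathbf 1\{f>e^{t+2}\}\big].$$
By the symmetry of $(x,x')$, the left side is at most
$$\mathbb E\Big[\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2\,\mathbf 1\{f(x)>f(x'),\ x\in E\}\Big].$$

For $0\le v\le u$ we have
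$$(\sqrt u-\sqrt v)^2\le\tfrac14\epsilon_0^2u+(u-e^{\epsilon_0}v)_+ .$$
This is immediate for $v\ge e^{-\epsilon_0}u$. On $[0,e^{-\epsilon_0}u]$ the left side is convex in $v$, the right side is linear, and the inequality holds at both ends. Combining it with Eq. 6 and maximizing over $j$ proves Eq. 5. □

**Lemma 10.** *Put $t^*=\frac k2\ln2$. If $N\big(\psi(t^*)+2^{1-k/4}\big)\le\frac14$, then the protocol has error at least $1/2$ on some $P\in\mathcal P$.*

*Proof.* Draw $(A,b)$ uniformly, and give user $j$ the input $x_j=b+Av_j$ with independent uniform $v_j$. Fix a user $i$. Relative to independent uniform $(A,b,v_i)$ and $\pi\sim\Pi_0$, the joint law of $(A,b,v_i,\pi)$ has density
$$f_i(x_i)\prod_{j\ne i}F_j,\qquad F_j=2^{-k}\sum_vf_j(b+Av).$$
Let $Q$ be the law with density $f_i(x_i)$ alone. The total variation distance between the two laws is
$$\mathbb E_Q\Big(1-\prod_{j\ne i}F_j\Big)_+\le\sum_{j\ne i}\mathbb E_Q(1-F_j)_+ .$$

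Under $Q$, the transcript has law $\Pi_0$. Given $(v_i,x_i,\pi)$, the points $b+Av$ with $v\ne v_i$ are uniform and pairwise independent.

Let $\bar f=f_j\mathbf 1\{f_j\le e^{t^*}\}$. Then $F_j\ge2^{-k}\sum_{v\ne v_i}\bar f(b+Av)$. The right side has conditional mean $(1-2^{-k})\mathbb E_x\bar f$, and conditional variance at most $2^{-k}e^{t^*}=2^{-k/2}$. Therefore
$$\mathbb E_Q(1-F_j)_+\le\psi(t^*)+2^{-k}+2^{-k/4}\le\psi(t^*)+2^{1-k/4}.$$

Next, fix any $y\in\mathcal X$. It has at most $s$ nonempty bins. The number of blocks of a uniform $x$ that land in them is a sum of independent Bernoulli variables with mean at most $s2^{-\ell}$. The event $\Delta(x,y)\le1$ requires this number to be at least $s/2$. By the Chernoff bound, its probability is at most $(2e/2^\ell)^{s/2}\le2^{-s}$. The estimate $\hat x_i$ is determined by $\pi$, so
$$Q[\Delta(x_i,\hat x_i)\le1]\le\psi(t^*)+e^{t^*}2^{-s}\le\psi(t^*)+2^{1-k/4}.$$

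Adding these bounds gives $\Pr[\Delta(x_i,\hat x_i)\le1]\le1/4$ in the real experiment, for every $i$. Conditioned on the code being good, this probability is at most $1/3$. So the error averaged over good codes is at least $2/3$. □

*Proof of Theorem 3.* Take $\theta=1/2$, so $\ell=16$, and take $k=\lfloor\epsilon/(8c)\rfloor$. For small $\gamma$ we have $\epsilon/(16c)\le k\le s$.

The curator learns a code $\hat{\mathcal C}$ by Lemma 8. It then answers each user independently, choosing $y\in\hat{\mathcal C}$ with probability proportional to $e^{-\epsilon\Delta(x_i,y)/(4c)}$. Each step costs $\epsilon/2$.

Distinct codewords are at distance at least 1. If $\hat{\mathcal C}$ is correct, an answer is therefore wrong with probability at most $2^ke^{-\epsilon/(4c)}\le e^{-\epsilon/(8c)}$. The error is at most $4e^{-\epsilon/(8c)}$, which proves part 1 for small $\gamma$.

For part 2, we have $p=c/64$ and $t^*\ge\epsilon/(48c)$. So $1-e^{-pt/2}\ge\kappa\epsilon$ for all $t\ge t^*/2$, with $\kappa=2^{-15}$. If $\gamma^2\le2\kappa/3$, Eq. 5 gives, for these $t$,
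$$\psi(t+2)\le\tfrac12\psi(t)+\frac{3\delta_1}{\kappa\epsilon}.$$
Iterating from $t^*/2$ yields
$$\psi(t^*)\le2^{-\lfloor t^*/4\rfloor}+\frac{6\delta_1}{\kappa\epsilon}.$$
Since $s\ge c^{-2}$ and $c\le\epsilon\le1$, we have $e^{-cs/12}/\epsilon\le c^{-1}e^{-1/(12c)}\le24e^{-\epsilon/(24c)}$. Thus
$$\psi(t^*)+2^{1-k/4}\le C'\big(\delta_0/\epsilon+e^{-\epsilon/(C'c)}\big)$$
for an absolute constant $C'$. Lemma 10 applies once $\gamma\le1/(8C')$. □

## E Proof of Theorem 4

*Proof.* Use the populations of Appendix D with $\theta=\eta/7$ and $k=s$. We take $\gamma$ small in terms of $\theta$. In particular $c\le\theta$, and $\epsilon/c\ge1/\gamma$ is as large as we need.

*The curator.* It first learns a good code $\hat{\mathcal C}$ by Lemma 8. It then applies the following randomizer to each user independently, with the remaining budget $\epsilon_2=(1-\theta)\epsilon$.

For $x\in\mathcal X$ and a codeword $y$, define the overlap
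$$\omega(x,y)=1-\tfrac12\Delta(x,y)=\frac{|\operatorname{supp}x\cap\operatorname{supp}y|}s .$$
It changes by at most $c/2$ when $x$ is replaced by a neighbor. Since $|\operatorname{supp}x|\le s$, inclusion–exclusion gives, for any distinct codewords $y_1,\dots,y_r$,
$$\sum_{l=1}^r\omega(x,y_l)\le1+\binom r2\theta^2.\tag{8}$$
Call $y$ *active* at $x$ if $\omega(x,y)>3\theta$. For $r=\lceil1/\theta\rceil$ active codewords, the left side of Eq. 8 would exceed 3, while the right side is at most 2. So at most $1/\theta$ codewords are active at any $x$.

Let $\sigma(z)=1/(1+e^{-z})$ and $\lambda=2\epsilon_2/c$. On input $x$, the randomizer outputs each active $y$ with probability
$$\sigma\big(\lambda(\omega(x,y)-1+\theta)\big).$$
With the remaining probability it outputs $\perp$, which is then mapped to a fixed histogram. The function $\ln\sigma$ is 1-Lipschitz, and its argument changes by at most $\epsilon_2$ between neighbors.

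*Privacy.* Let $x,x'$ be neighbors. The two cases below also show that the probabilities above sum to at most 1.

Suppose first that some codeword $y$ has overlap at least $1-2\theta$ with $x$ or with $x'$. Then $y$ is active at both. By Eq. 8 with $r=2$, every other codeword has overlap at most $2\theta+\theta^2+c/2\le3\theta$ with both. So at both inputs the output is $y$ or $\perp$, with probabilities of the form $\sigma(z)$ and $\sigma(-z)$. Each changes by a factor of at most $e^{\epsilon_2}$.

Otherwise, all overlaps with $x$ and $x'$ are below $1-2\theta$. The total probability $q(x)$ of a codeword output is then at most $e^{-\lambda\theta}/\theta\le1/2$, and likewise for $x'$.

A codeword active at both inputs has probability ratio at most $e^{\epsilon_2}$. A codeword active at only one has overlap at most $4\theta$ there. At either input, such codewords have total probability at most
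$$\delta'=e^{-\lambda(1-5\theta)}/\theta.$$
So every set of codewords satisfies the $(\epsilon_2,\delta')$ inequality in both directions. For $\perp$,
$$1-q(x)\le1-e^{-\epsilon_2}q(x')+\delta'\le e^{\epsilon_2}\big(1-q(x')\big)+\delta',$$
where the last step uses $q(x')\le1/2$.

The randomizer is therefore $(\epsilon_2,2\delta',c)$-hLDP. For large $\epsilon/c$,
$$2\delta'\le\frac2\theta e^{-(1-6\theta)2\epsilon/c}\le e^{-(1-7\theta)2\epsilon/c}=\delta .$$
By composition, the curator is $(\epsilon,\delta,c)$-hDP.

*Utility.* If $x_i\in\hat{\mathcal C}$, the answer is $x_i$ except with probability $\sigma(-\lambda\theta)\le e^{-\theta\epsilon/c}$. Including the failure probability of Lemma 8, the error is at most $4e^{-\theta\epsilon/c}\le e^{-\gamma\epsilon/c}$.

*Local protocols.* Here $pt^*=cs\ln2/(8\ell)\ge3\gamma cs$. If $\epsilon_0\le\gamma cs$, Eq. 4 gives
$$\psi(t^*)+2^{1-s/4}\le\delta_0+4e^{-\gamma cs}.$$
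Multiplied by $N$, this is at most $5\gamma\le1/4$. Lemma 10 proves part 2. □

*Proof of Corollary 5.* Theorem 1 with $\tau=1/8$ gives an $(\epsilon'+\epsilon_1,\delta,c)$-hDP local protocol with error at most $3/8$ on all of $\mathcal P$. It uses $N=O\big((2nm)^{2m+4}s\ln s\big)$ users. By Theorem 4,
$$N>\gamma\min\{1/\delta,\,e^{\gamma\sqrt s}\}=e^{\Omega(\sqrt s)}.$$
Taking logarithms gives the claim. □
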